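\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{hypothesis}{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Nul}{\mathcal{H}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\lrp}{\lambda_{\mathrm{rp}}}
\newcommand{\one}{\mathbf{1}}

\title{Exact Imitation of Sampled Leverage by a Risk Premium\\ and the Limits of Window Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jiang, Okhrin and Rockinger (2026) test whether volatility is independent of the Brownian motion in returns. They gain power at rate $\sqrt K$ from $K$ windows, within each of which the drift is constant. We ask how much of this gain any test can keep when only a bound on the Sharpe ratio is known. The alternatives have stationary Heston volatility with Feller ratio above one, or volatility that is a regular increasing function of an Ornstein--Uhlenbeck factor. For every leverage $|\rho|<1$ and sampling interval $\Delta\le1$, we construct a model with no leverage, the same volatility dynamics and a non-anticipating drift, whose entire sequence of sampled returns has exactly the same law. As $\rho,\Delta\to0$, the least mean-square Sharpe ratio of such a model is asymptotic to $\rho^2\sqrt{2/\Delta}$ times the mean volatility of log-volatility. In the Ornstein--Uhlenbeck class, with the Sharpe ratio bounded pathwise by $\lambda$, the smallest detectable leverage has order $\lambda\Delta^{1/4}/\sqrt{\log K}$ as $\Delta\to0$ and $K\to\infty$ with $\log K\le\Delta^{-1/20}$.
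\end{abstract}

\section{Introduction}

The \emph{leverage effect} is usually measured by the correlation $\rho$ between shocks to prices and shocks to volatility. From returns sampled at interval $\Delta$ over a fixed period, leverage can be estimated with an error of order $\Delta^{1/4}$, and the drift is asymptotically irrelevant \citep{WM,AFLWY,KX}. \citet{JOR} study a structural hypothesis, namely that the volatility path is independent of the Brownian motion in returns. They studentize the quadratic covariation of the cumulative return with its square and average the result over $K$ windows. Their test needs no volatility model, and its noncentrality grows like $|\rho|\sqrt K$. Arbitrarily weak leverage is therefore detected in a long enough history.

This conclusion assumes a drift that is constant within each window. \citet{JOR} regard the assumption as a convenience, and show that the It\^o term $-\sigma^2/2$ can be corrected for. We ask how far it can be relaxed, by their test or by any other. We keep their null hypothesis and allow any drift whose Sharpe ratio is bounded. The alternatives are the stationary Heston model with Feller ratio above one, and a class of Ornstein--Uhlenbeck factor models that includes log-normal volatility (Assumption~\ref{ass:vol}).

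Our first result is a construction. On a given sampling grid, leverage in these models can be replaced \emph{exactly} by a risk premium. The new model satisfies the null and has the same volatility dynamics. Its drift depends only on the current volatility, the current price and past sampled prices. The infinite sequence of sampled returns has the same law in the two models, so no history separates them.

Our second result is the cost of this replacement. Let $\lrp^2$ be the least mean-square Sharpe ratio among all non-anticipating imitations with the same volatility dynamics. As $\rho,\Delta\to0$,
\begin{equation}\label{eq:introcost}
\lrp^2\;\sim\;\rho^2\sqrt{2/\Delta}\;\E[\eta],
\end{equation}
where $\eta$ is the spot volatility of $\log\sigma$. Our construction attains this constant. Allowing arbitrary volatility dynamics, and drifts that anticipate volatility, lowers the limit by at most one half.

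Our third result concerns a Sharpe ratio that is bounded by $\lambda$ on every path. In the Ornstein--Uhlenbeck class, as $\Delta\to0$ and $K\to\infty$ with $\log K\le\Delta^{-1/20}$, the detection boundary is
\begin{equation}\label{eq:introlog}
|\rho|\;\asymp\;\frac{\lambda\,\Delta^{1/4}}{\sqrt{\log K}} .
\end{equation}
Aggregation still helps, but $\sqrt K$ becomes $\sqrt{\log K}$ for every fixed $\lambda>0$. The lower bound holds even if the volatility dynamics are known. The test that attains it keeps its level under arbitrary volatility dynamics.

The distinction between leverage and time-varying risk premia is an old empirical question \citep{CH,BLT}. The closest lower bounds we know concern a fixed time span. \citet{Hoffmann} obtains the rate $\Delta^{1/4}$ for a volatility parameter. \citet{Liu} finds minimax rates for leverage under infinite-variation jumps, using among other devices price-reactive jumps that imitate Gaussian variance exactly on the grid. In the present paper the alternative is a fixed standard model, the nuisance is the drift, and the span grows.

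The construction belongs to the family of mimicking theorems \citep{Gyongy,BS} and relies on the superposition principle of \citet{Trevisan}. Trading a second-order term of a Fokker--Planck equation for a score drift is familiar from time reversal and from generative modelling \citep{Anderson,Song}. It is also known that correlated noise adds a gradient term to the filtering equations; see, for example, \citet{NRR}. We apply the trade to the price--volatility cross term, with the whole sampled history in the state, and bound the score sharply and uniformly in the length of that history.

Section~\ref{sec:model} describes the alternatives and recalls the background. Section~\ref{sec:contrib} states the null, the construction and its cost. Section~\ref{sec:log} treats pathwise bounds. Section~\ref{sec:heston} evaluates the cost at the calibration of \citet{JOR}, and Section~\ref{sec:concl} lists what remains open. All but the shortest proofs are in the Appendix.

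\section{Model and Background}\label{sec:model}

\subsection{Setup: sampling and the leverage alternatives}

The log-price $X$, with $X_0=0$, is observed at the times $t_j=j\Delta$, where $\Delta\le1$. A test based on $K$ windows of fixed length $T$ is a possibly randomized function of the returns $r_j=X_{t_j}-X_{t_{j-1}}$ with $t_j\le KT$. We write $\|\cdot\|_q$ for the $L^q$ norm and $\KL$ for relative entropy.

\begin{assumption}[Volatility under the alternative]\label{ass:vol}
We have $\sigma_t=f(Y_t)$, where $Y$ is the stationary solution of $dY_t=b(Y_t)\,dt+dZ_t$ on an interval $J$ and $Z$ is a Brownian motion. With $\eta=f'/f$ and $\kappa>0$, one of the following holds.
\begin{itemize}
\item[\textup{(H)}] $J=(0,\infty)$, $f(y)=\xi y/2$ and $b(y)=(\nu-\frac12)/y-\kappa y/2$, where $\xi>0$ and $\nu>1$.
\item[\textup{(O)}] $J=\mathbb R$, $b(y)=-\kappa y$, $f$ is smooth and positive, $\eta>0$, and $\eta$ and $\eta'$ are bounded.
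\end{itemize}
\end{assumption}

In case (H), $v=\sigma^2$ solves the Heston equation $dv=\kappa(\bar v-v)\,dt+\xi\sqrt v\,dZ$ with Feller ratio $2\kappa\bar v/\xi^2=\nu$. Case (O) contains log-normal volatility, for which $\eta$ is constant. It also contains volatilities that are bounded above and away from zero, as in the theory of \citet{JOR}.

Let $B$ be a Brownian motion independent of $(Y_0,Z)$. For $|\rho|<1$ put $\bar\rho=\sqrt{1-\rho^2}$. The \emph{leverage model} $\Prob_\rho$ is the martingale
\begin{equation}\label{eq:alt}
dX_t=f(Y_t)\,(\rho\,dZ_t+\bar\rho\,dB_t).
\end{equation}
Its returns over non-overlapping intervals $I_i$ can be written as
\begin{equation}\label{eq:mse}
\rho\,m_i+\bar\rho\,s_ie_i,\qquad
m_i=\int_{I_i}f(Y_t)\,dZ_t,\qquad s_i^2=\int_{I_i}f(Y_t)^2\,dt,
\end{equation}
where the $e_i$ are independent standard normal variables, independent of $Y$.

\subsection{Background: the aggregate mean test}

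Let $\Lambda_t=\int_0^t\sigma_u^2\,du$, and let $\bar\Lambda$ be its average over $[0,T]$. The demeaned statistic of \citet{JOR} has the infill limit
\begin{equation}\label{eq:tau}
\tau^0=\int_0^T(\bar\Lambda-\Lambda_t)\,dX_t\Big/\Bigl(\int_0^T(\bar\Lambda-\Lambda_t)^2\,d\Lambda_t\Bigr)^{1/2}.
\end{equation}
Under their null and a window-constant drift, these limits are independent standard normal variables across windows. Their test rejects when $\sqrt K$ times the average statistic is large in absolute value.

\subsection{Background: the superposition principle}\label{sec:super}

We use the following result \citep[Theorem~2.5]{Trevisan}. Let $\mathcal L_t=\frac12\sum a^{il}_t\partial_i\partial_l+\sum b^i_t\partial_i$ have Borel coefficients on $\mathbb R^d$, with $a_t$ symmetric and nonnegative definite. Let $(\mu_t)$ be a weakly continuous curve of probability measures on a compact time interval. Suppose that $\iint(|a_t|+|b_t|)\,d\mu_t\,dt<\infty$, and that $\partial_t\mu_t=\mathcal L_t^*\mu_t$ in the sense of distributions. Then the martingale problem for $\mathcal L$ has a solution with continuous paths whose marginal at every time $t$ is $\mu_t$.

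\section{Contribution}\label{sec:contrib}

\subsection{The null hypothesis}

\setcounter{hypothesis}{-1}
\begin{hypothesis}[Independence with an unknown drift]\label{hyp}
On some filtered probability space,
\begin{equation}\label{eq:null}
dX_t=\sigma_t(\theta_t\,dt+dW_t).
\end{equation}
Here $\sigma$ is positive, adapted and c\`adl\`ag, and $\theta$ is progressively measurable and locally square integrable. With $\G$ the $\sigma$-field of the whole volatility path, $W$ is a Brownian motion in the filtration $(\F_t\vee\G)$. In particular, $W$ is independent of $\sigma$.
\end{hypothesis}

We call such a model a \emph{null model} and $\theta$ its \emph{Sharpe ratio}. Let $\Nul_2(\lambda)$ be the class of null models with $\sup_t\E\theta_t^2\le\lambda^2$. Let $\Nul_\infty(\lambda)\subset\Nul_2(\lambda)$ be the class with $|\theta_t|\le\lambda$ for all $t$.

A \emph{risk-premium model} is a model \eqref{eq:null} in which $\sigma=f(Y)$ has the same dynamics as under the alternative, and $(W,Z)$ is a standard planar $(\F_t)$-Brownian motion. It is a null model, because $Y$ is a function of $(Y_0,Z)$. Its drift cannot anticipate volatility shocks.

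\begin{lemma}[Entropy cost of a drift; cf.\ \citealp{Follmer}]\label{lem:ent}
In a null model, let $a<a'$ be grid times and let $V$ be an $\F_a\vee\G$-measurable random element. Let $r$ be the vector of returns in $[a,a']$, and let $r^0$ be the corresponding increments of $\int\sigma\,dW$. Then
\[
\KL\bigl(\mathrm{Law}(V,r)\,\|\,\mathrm{Law}(V,r^0)\bigr)\le\tfrac12\E\int_a^{a'}\theta_t^2\,dt .
\]
Moreover, $(V,r^0)$ and $(V,-r^0)$ have the same law.
\end{lemma}

\begin{proof}
Given $\F_a\vee\G$, the entries of $r^0$ are independent centered Gaussian variables, which proves the last claim. Suppose that $\int_a^{a'}\theta^2dt$ is bounded, and put $d\Q=\exp(-\int_a^{a'}\theta\,dW-\frac12\int_a^{a'}\theta^2dt)\,d\Prob$. By Girsanov's theorem, the $\Q$-law of $(V,r)$ is the $\Prob$-law of $(V,r^0)$. The bound follows because $\KL(\Prob\|\Q)$ equals its right side. In general, switch off $\theta$ when $\int\theta^2dt$ reaches $l$. The resulting laws converge in total variation as $l\to\infty$, and relative entropy is lower semicontinuous.
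\end{proof}

\subsection{Exact imitation of leverage}

For $t\in(t_{j-1},t_j]$, let $D_t=(r_1,\dots,r_{j-1},X_t-X_{t_{j-1}})$ be the sampled history together with the current incomplete return. The construction rests on an integration by parts in the volatility variable, with $D_t$ held fixed.

\begin{lemma}[The volatility score]\label{lem:score}
Under Assumption~\ref{ass:vol} and $\Prob_\rho$, there are functions $\Theta_t(d,y)$, jointly Borel in $(t,d,y)$, such that
\begin{equation}\label{eq:ibp}
\E\bigl[f(Y_t)\,\partial_y\varphi(D_t,Y_t)\bigr]=\E\bigl[f(Y_t)\,\Theta_t(D_t,Y_t)\,\varphi(D_t,Y_t)\bigr]
\end{equation}
for all $t>0$ and $\varphi\in C_b^1$. Write $\Theta_t=\Theta_t(D_t,Y_t)$. With $C$ depending only on $f$ and $b$:
\begin{enumerate}
\item[(i)] $\sup_t\E\Theta_t^2\le C\bar\rho^{-2}\Delta^{-1/2}$;
\item[(ii)] $\limsup_{\rho,\Delta\to0}\sqrt\Delta\,\sup_t\E\Theta_t^2\le\sqrt2\,\E\eta(Y_0)$;
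\item[(iii)] in case \textup{(O)}, $\sup_t\|\Theta_t\|_q\le C\sqrt q\,\Delta^{-1/4}$ for $2\le q\le\min(\Delta^{-1/2},\rho^{-2})$.
\end{enumerate}
\end{lemma}

If $p_t$ is the density of $(D_t,Y_t)$, then \eqref{eq:ibp} says that $\Theta_t=-\partial_y\log(fp_t)$ in the weak sense. Informally, $\Theta_t$ is positive when volatility is higher than past returns suggest.

\begin{theorem}[Exact imitation]\label{thm:twin}
Let Assumption~\ref{ass:vol} hold. For every $|\rho|<1$ and $\Delta\le1$ there is a risk-premium model with
\[
\theta_t=\rho\,\Theta_t(D_t,Y_t)
\]
in which $(D_t,Y_t)$ has the same law as under $\Prob_\rho$ for every $t>0$. In particular, the whole sequence $(r_j)_{j\ge1}$ has the same law in the two models. Furthermore,
\[
\E[\sigma_t\theta_t\mid D_t]=0,\qquad \sup_t\E\theta_t^2\le\frac{C\rho^2}{(1-\rho^2)\sqrt\Delta}.
\]
\end{theorem}

The two models thus also give the same conditional law of $\sigma_{t_j}$ given $r_1,\dots,r_j$. The imitating model depends on the grid, and we make no claim about its returns on a finer one.

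\subsection{The least Sharpe ratio of an imitation}

Let $\lrp(\rho,\Delta)$ be the infimum of $\sup_t\|\theta_t\|_2$ over all risk-premium models whose sampled returns have the same law as under $\Prob_\rho$. Let $\lambda_0(\rho,\Delta)\le\lrp(\rho,\Delta)$ be the same infimum over all null models.

\begin{theorem}[Sharp cost]\label{thm:cost}
Let Assumption~\ref{ass:vol} hold. As $\rho\to0$ and $\Delta\to0$ at any relative speed, with $\rho\ne0$,
\[
\frac{\sqrt\Delta\,\lrp(\rho,\Delta)^2}{\rho^2}\longrightarrow\sqrt2\,\E\eta(Y_0),
\qquad
\liminf\frac{\lambda_0(\rho,\Delta)^2}{\lrp(\rho,\Delta)^2}\ge\frac12 .
\]
The model of Theorem~\ref{thm:twin} attains the first limit.
\end{theorem}

\begin{corollary}[Size and power under a mean-square bound]\label{cor:floor}
Let Assumption~\ref{ass:vol} hold, and fix $\lambda\ge0$ and $\alpha\in(0,1)$. There are $c,C,\Delta_0>0$, depending only on $f$ and $b$, with the following properties.
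\begin{enumerate}
\item[(i)] If $|\rho|/\bar\rho\le c\lambda\Delta^{1/4}$, then for every $K$, every test of level $\alpha$ on $\Nul_2(\lambda)$ has power at most $\alpha$ against $\Prob_\rho$.
\item[(ii)] There is a test of level $\alpha$ on $\Nul_2(\lambda)$ for all $K$ and $\Delta$ whose power against $\Prob_\rho$ tends to one along every sequence with $\Delta\le\Delta_0$, $K\to\infty$, $|\rho|\ge C\lambda\Delta^{1/4}/\alpha$ and $|\rho|\sqrt K\Delta^{-1/4}\to\infty$.
\end{enumerate}
\end{corollary}

For $\lambda=0$, part (ii) detects every $|\rho|\gg\Delta^{1/4}/\sqrt K$. For $\lambda>0$ its last condition is redundant, and part (i) shows that the gain from $K$ eventually stops.

\section{Power by Aggregation -- bounded Sharpe ratio}\label{sec:log}

Theorem~\ref{thm:twin} controls the Sharpe ratio in mean square only. Under a pathwise bound, a test can search the history for rare episodes in which an imitation would have to exceed the bound. The next theorem gives the value of this search.

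\begin{theorem}[Logarithmic gain from aggregation]\label{thm:log}
Let Assumption~\ref{ass:vol}\textup{(O)} hold, and fix $\lambda>0$ and $\alpha\in(0,1)$. Let $\Delta\to0$ and $K\to\infty$, and put
\[
\rho^*=\lambda\Delta^{1/4}/\sqrt{\log K}.
\]
There are $c_*,C_*>0$, depending only on $f$ and $b$, with the following properties.
\begin{enumerate}
\item[(i)] \textup{(Lower bound.)} Suppose that $\log K\le\Delta^{-1/2}$ and $|\rho|\le c_*\rho^*$. Every test of level $\alpha$ on the risk-premium models in $\Nul_\infty(\lambda)$ has power at most $\alpha+O(K^{-1/2})$ against $\Prob_\rho$.
\item[(ii)] \textup{(Upper bound.)} Suppose that $\log K\le\Delta^{-1/20}$. There is a test that eventually has level $\alpha$ on all of $\Nul_\infty(\lambda)$ and whose power against $\Prob_\rho$ tends to one, uniformly over $C_*\rho^*\le|\rho|<1$.
\end{enumerate}
\end{theorem}

Both parts cover every history whose length grows at most polynomially in the sampling frequency. Halving $\rho^*$ at a given frequency requires $K^4$ windows in place of $K$.

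\begin{remark}[Continuous Sharpe ratios]
\citet{JOR} assume a c\`adl\`ag drift, whereas ours is only measurable. The two lower bounds on tests remain true if the level is required only for continuous $\theta$. To see this, replace $\theta_t$ by $\varepsilon^{-1}\int_{(t-\varepsilon)^+}^t\theta_u\,du$, which increases neither bound on $\theta$. As $\varepsilon\to0$, the returns on $[0,KT]$ converge in probability. By Lemma~\ref{lem:ent}, their densities with respect to the driftless law have bounded entropy and are therefore uniformly integrable. Hence the rejection probability of any given test converges.
\end{remark}

\section{The Heston Benchmark}\label{sec:heston}

In case (H) we have $\eta(y)=1/y$, and $\kappa Y_0^2/2$ has the standard gamma law with shape $\nu$. Theorem~\ref{thm:cost} becomes
\begin{equation}\label{eq:heston}
\lrp^2\sim\rho^2\sqrt{\frac{\kappa}{\Delta}}\;\frac{\Gamma(\nu-\frac12)}{\Gamma(\nu)} .
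\end{equation}
The baseline of \citet{JOR} has $\kappa=1.5$, $\nu=4/3$ and windows of $22$ trading days, which we take as $T=1/12$ year. The table evaluates the right side of \eqref{eq:heston}. Its entries are leading-order values and carry no finite-sample error bound.

\begin{center}
\begin{tabular}{lccc}
\toprule
Sampling interval & one day & five minutes & one minute\\
\midrule
Annual Sharpe ratio per unit of $|\rho|$ & $5.0$ & $14.9$ & $22.3$\\
Leverage imitated with Sharpe ratio $1$ & $0.20$ & $0.067$ & $0.045$\\
\bottomrule
\end{tabular}
\end{center}

\begin{remark}[Comparison with the aggregate mean test]
Take a constant volatility and $\theta_t=\lambda\sgn(T/2-t)$, repeated in each window. By \eqref{eq:tau}, the limiting statistics are independent and normal, with variance one and mean $\lambda\sqrt{3T}/2=\lambda/4$. A Sharpe ratio of $0.26$ thus produces about the shift $0.0655$ that \citet{JOR} estimate per unit of $\rho$. Finer sampling does not reduce this bias. By contrast, the leverage that a given Sharpe ratio can hide from all tests shrinks like $\Delta^{1/4}$.
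\end{remark}

\section{Conclusion}\label{sec:concl}

A bound on the Sharpe ratio cannot replace the window-constant drift if power is to accumulate at rate $\sqrt K$. Under Assumption~\ref{ass:vol}, a risk premium reproduces the sampled leverage model exactly, at the asymptotic cost \eqref{eq:introcost}. A mean-square bound therefore leaves weak leverage undetectable in any history. For Ornstein--Uhlenbeck factors, in the stated range of $K$, a pathwise bound leaves the logarithmic gain \eqref{eq:introlog}.

Three questions are not settled here. We determine $\lambda_0$ only up to a factor $\sqrt2$, and $\lrp$ sharply only for small $\rho$. The constants $c_*$ and $C_*$ do not match. Finally, Theorem~\ref{thm:log} does not cover the Heston model, in which $\eta$ is unbounded.

\appendix
\renewcommand{\thesubsection}{\Alph{section}.\roman{subsection}}
\section{Appendix}

We use the following standard consequences of Assumption~\ref{ass:vol}. The drift $b$ is decreasing. The diffusion $Y$ is reversible and has spectral gap $\kappa$. Its invariant density $\pi$ satisfies $\pi'=2b\pi$, and $f\pi$ vanishes at both ends of $J$. The supremum of $|Y|$ over a compact time interval has all exponential moments, both in stationarity and locally uniformly in the starting point. In case (H), $\E Y_0^{-2p}<\infty$ for $p<\nu$. In both cases, therefore, $\eta(Y_0)$ and $b(Y_0)$ are square integrable.

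Let $F'=f$ and $g=fb+f'/2$. It\^o's formula gives the pathwise expression
\begin{equation}\label{eq:path}
\int_a^{a'}f(Y_t)\,dZ_t=F(Y_{a'})-F(Y_a)-\int_a^{a'}g(Y_t)\,dt .
\end{equation}
In case (H), $g'=-\kappa f$. In case (O), $|g|+|g'|\le C(1+|y|)f$.

We write $\chi_R(x)=\max(-R,\min(x,R))$. For continuous martingales and $q\ge2$, the Burkholder--Davis--Gundy (BDG) inequality holds in $L^q$ with constant $2\sqrt q$ \citep{CK}.

\subsection{Proofs for the exact imitation}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
\emph{Step 1: a derivative formula in reversed time.} We use the method of \citet{Bismut}, in the coupling form of \citet{ATW}. Fix $t$ and put $U_u=Y_{t-u}$ for $0\le u\le t$. By reversibility, $dU=b(U)\,du+d\bar Z$, where $\bar Z$ is a Brownian motion in the filtration of $U$. The entries of $D_t$ have the form \eqref{eq:mse}. If $[u_i,u_i']$ is the $i$-th interval in reversed time, then \eqref{eq:path} gives
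\[
m_i=F(U_{u_i})-F(U_{u_i'})-\int_{u_i}^{u_i'}g(U)\,du,\qquad s_i^2=\int_{u_i}^{u_i'}f(U)^2\,du .
\]

Choose a Borel function $c:J\to[c_{\min},c_{\max}]\subset(0,\infty)$. Constants below may depend on it. Condition on $U_0=y$, and put $\gamma=c(y)\Delta^{-1/2}$. For $0<\varepsilon\le1$ solve
\[
dU^\varepsilon=\{b(U^\varepsilon)-\gamma(U^\varepsilon-U)\}\,du+d\bar Z,\qquad U^\varepsilon_0=y+\varepsilon .
\]
The difference $U^\varepsilon-U$ solves an ordinary differential equation. Since $b$ is decreasing,
\[
0\le\frac{U_u^\varepsilon-U_u}{\varepsilon}\le e^{-\gamma u},\qquad
\frac{U_u^\varepsilon-U_u}{\varepsilon}\longrightarrow h_u:=\exp\int_0^u\{b'(U)-\gamma\}
\]
as $\varepsilon\downarrow0$. Under the measure whose density is the stochastic exponential of $\gamma\int(U^\varepsilon-U)\,d\bar Z$, the process $U^\varepsilon$ is the original diffusion started at $y+\varepsilon$.

The right derivatives at $\varepsilon=0$ of $s_i$ and $m_i$, evaluated along $U^\varepsilon$, are
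\[
\dot s_i=\frac1{s_i}\int_{u_i}^{u_i'}ff'h\,du,\qquad
\dot m_i=-\int_{u_i}^{u_i'}f'h\,d\bar Z+\int_{u_i}^{u_i'}(\gamma f-2g')h\,du .
\]
Here all functions are evaluated at $U$, and we used $d(fh)=f'h\,d\bar Z+(g'-\gamma f)h\,du$. The difference quotients of $m_i$ and $s_i$ are at most $C\exp(C\sup|U|)$ in absolute value. Those of the density are bounded in $L^2$ and converge there to $\gamma\int_0^t h\,d\bar Z$. Hence $\bar\varphi(y)=\E_y\varphi(D_t,y)$ is locally Lipschitz, with right derivative
\[
\E_y\Bigl[\partial_y\varphi+\sum_i(\rho\dot m_i+\bar\rho\dot s_ie_i)\partial_i\varphi+\varphi\,\gamma\int_0^th\,d\bar Z\Bigr].
\]
Gaussian integration by parts in each $e_i$ turns this into $\E_y[\partial_y\varphi+\varphi(A_1+A_2+A_3)]$, where
\[
A_1=\gamma\int_0^th\,d\bar Z,\qquad A_2=\sum_i(e_i^2-1)\frac{\dot s_i}{s_i},\qquad A_3=\frac\rho{\bar\rho}\sum_ie_i\frac{\dot m_i}{s_i}.
\]

Step 2 shows that these variables are square integrable. Since $\int\bar\varphi'f\pi=-\int\bar\varphi\,(\eta+2b)f\pi$, identity \eqref{eq:ibp} holds with
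\begin{equation}\label{eq:Theta}
\Theta_t=-\E[A_1+A_2+A_3\mid D_t,Y_t]-(\eta+2b)(Y_t).
\end{equation}
The identity determines $\Theta_t$ almost surely, so $\Theta_t$ does not depend on $c$. It also exhibits $\Theta_t$ as the Radon--Nikodym derivative of two finite measures, one of them signed, that depend measurably on $t$. A jointly Borel version therefore exists.

\emph{Step 2: second moments.} One of the $u_i$ is zero and the others are spaced by $\Delta$. Thus $\sum_ie^{-2\gamma u_i}\le2+(2\gamma\Delta)^{-1}$. In the same way, the numbers $\bar h_i=\exp(-c_{\min}u_i/\sqrt\Delta)$ satisfy $\sum_i\bar h_i^2\le C\Delta^{-1/2}$.

For an interval $I$ let $\beta_I^2=\int_If'(U)^2/\int_If(U)^2$, and write $\beta_i$ when $I=[u_i,u_i']$. By Cauchy--Schwarz, $|\dot s_i|/s_i\le e^{-\gamma u_i}\beta_i$. In case (O), $\beta_I$ is bounded. In case (H), Jensen's inequality gives $\beta_I^2\le|I|^{-1}\int_IU^{-2}$, which is bounded in $L^p$ for $1<p<\nu$. Also, $\beta_I^2$ is a weighted average of $\eta(U)^2$ over $I$. By continuity and uniform integrability, the function
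\[
\omega(u)=\sup_{I\subset[0,u]}\E|\beta_I^2-\eta(U_0)^2|
\]
is bounded and tends to zero with $u$. By stationarity it does not depend on $t$. It follows that
\[
\E A_1^2\le\tfrac12\E\gamma,\qquad
\E A_2^2\le2\,\E\Bigl[\eta(U_0)^2\Bigl(2+\frac1{2\gamma\Delta}\Bigr)\Bigr]+2\sum_i\bar h_i^2\,\omega(u_i+\Delta).
\]
The last sum is $o(\Delta^{-1/2})$, and $A_1$ and $A_2$ are orthogonal. Thus, uniformly in $t$,
\begin{equation}\label{eq:A12}
\sqrt\Delta\,\E(A_1+A_2)^2\le\E\bigl[(c/2+\eta^2/c)(Y_0)\bigr]+o(1),
\end{equation}
and the left side is bounded over $\Delta\le1$.

For $A_3$ we claim that
\begin{equation}\label{eq:mdot}
\|\dot m_i/s_i\|_q\le C\sqrt q\,\bar h_i
\end{equation}
for $q=2$ in case (H), and for $2\le q\le2/\Delta$ in case (O). The Lebesgue integral in $\dot m_i$ is at most $s_i\bar h_i\sqrt\Delta\,(\gamma+C+C\sup_{[u_i,u_i']}|U|)$ in absolute value, which suffices for that term. For the stochastic integral in case (H), $f'$ is constant and $1/s_i=\beta_i/(f'\sqrt{u_i'-u_i})$. BDG and H\"older's inequality then apply, because $\beta_i$ is bounded in $L^{2p}$. In case (O), divide both the integral and $s_i$ by $f(U_{u_i})$. On $[u_i,u_i']$, the ratio $f(U)/f(U_{u_i})$ and its inverse are at most $\exp(C\sup|U-U_{u_i}|)$. By Gaussian concentration, this variable has bounded $L^{2q}$ norm for $q\le2/\Delta$. BDG and H\"older's inequality again give \eqref{eq:mdot}.

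Consequently $\E A_3^2\le C\rho^2\bar\rho^{-2}\Delta^{-1/2}$. Part (i) follows from \eqref{eq:Theta} with $c\equiv1$. For part (ii), let $c$ be $\sqrt2\eta$ clipped to $[1/l,l]$. Let $\rho,\Delta\to0$ in \eqref{eq:Theta} and \eqref{eq:A12}, and then let $l\to\infty$.

\emph{Step 3: higher moments in case \textup{(O)}.} Take $c\equiv1$. Then $\|A_1\|_q+\|(\eta+2b)(Y_t)\|_q\le C\sqrt q\,\Delta^{-1/4}$. Given $U$, the term $A_2$ is a sum of independent centered $\chi_1^2$ variables with coefficients at most $C\bar h_i$. Bernstein's inequality gives $\|A_2\|_q\le C(\sqrt q\,\Delta^{-1/4}+q)$. Given $U$, the term $A_3$ is Gaussian, so \eqref{eq:mdot} and Minkowski's inequality give $\|A_3\|_q\le C|\rho|\bar\rho^{-1}q\,\Delta^{-1/4}$. In the stated range of $q$, all three bounds are at most $C\sqrt q\,\Delta^{-1/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:twin}]
For $t\in[t_{j-1},t_j]$, let $\mu_t$ be the law of $(r_1,\dots,r_{j-1},X_t-X_{t_{j-1}},Y_t)$ under $\Prob_\rho$. Denote the last two coordinates by $x$ and $y$, and set $f=b=0$ outside $J$. For smooth $\varphi$ with compact support, It\^o's formula gives
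\[
\frac d{dt}\int\varphi\,d\mu_t=\int\bigl(\tfrac12f^2\varphi_{xx}+\rho f\varphi_{xy}+\tfrac12\varphi_{yy}+b\varphi_y\bigr)\,d\mu_t .
\]
Apply \eqref{eq:ibp} to $\varphi_x$. This replaces $\rho f\varphi_{xy}$ by $\rho f\Theta_t\varphi_x$, so $\partial_t\mu_t=\mathcal L_t^*\mu_t$ for
\[
\mathcal L_t=\tfrac12f^2\partial_x^2+\tfrac12\partial_y^2+\rho f\Theta_t\,\partial_x+b\,\partial_y .
\]
The coefficients are integrable by Lemma~\ref{lem:score}(i). The superposition principle gives a solution of the martingale problem on $[t_{j-1},t_j]$ with marginals $\mu_t$. Its first $j-1$ coordinates are constant in time.

The terminal law on one interval is the initial law on the next, once a coordinate $x=0$ is inserted. Disintegrate each solution with respect to its initial point, and concatenate the kernels by the Ionescu--Tulcea theorem. Adding up the $x$-coordinates gives a continuous process $(X,Y)$ on $[0,\infty)$ for which every $(D_t,Y_t)$ has the required law.

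Put $\theta_t=\rho\Theta_t(D_t,Y_t)$ and $\theta_0=0$. In the natural filtration, $X-\int f(Y)\theta\,dt$ and $Z=Y-Y_0-\int b(Y)\,dt$ are continuous local martingales. Their brackets are $\int f(Y)^2dt$ and $t$, and their cross bracket is zero. Almost surely, $Y_t\in J$ for almost every $t$. Hence $W=\int\one_{\{Y\in J\}}\{dX/f(Y)-\theta\,dt\}$ is well defined, and $(W,Z)$ is a planar Brownian motion by L\'evy's theorem.

In case (O), $Y$ is the stationary Ornstein--Uhlenbeck process driven by $Z$. In case (H), $Y\ge0$, and It\^o's formula shows that $\xi^2Y^2/4$ solves the Heston variance equation, which has a pathwise unique solution. We have therefore built a risk-premium model. The conditional mean of $\sigma_t\theta_t$ follows from \eqref{eq:ibp} with $\varphi$ independent of $y$. The moment bound is Lemma~\ref{lem:score}(i).
\end{proof}

\subsection{A block statistic}

The converse bounds use a kernel version of the leverage statistic of \citet{WM}. Fix an integer $L\ge1$ and numbers $c_+,c_-\ge0$. Put $k=\lceil L\Delta^{-1/2}\rceil$, and let $w_1^\pm,\dots,w_k^\pm$ be probability weights proportional to $\exp(-c_\pm i\sqrt\Delta)$. On a block of $(L+2)k$ returns, which we start at time zero, define
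\[
\hat v_j^\pm=\frac1\Delta\sum_{i=1}^kw_i^\pm r_{j\pm i}^2,\qquad
S=\frac1{\sqrt\Delta}\sum_{j=k+1}^{(L+1)k}r_j(\hat v_j^+-\hat v_j^-).
\]
In this subsection, sums over $j$ have this range. The statistic $S$ is odd in the returns.

Let $M=\int2ff'(Y)\,dZ$ be the martingale part of $v=f(Y)^2$, and put
\[
S_t^Z=\frac1{\sqrt\Delta}\sum_jr_j\sum_{i=1}^kw_i^+\bigl(M_{t\wedge t_{j+i}}-M_{t\wedge t_j}\bigr).
\]
This process is a functional of $Y$ and the returns. It is a continuous local martingale in every risk-premium model. We write $S^Z$ for its terminal value.

Let $w_\pm$ be the probability density on $[0,L]$ proportional to $e^{-c_\pm z}$, and define
\[
V_\pm^\circ=2\int_0^Lw_\pm^2,\qquad V_\pm=V^\circ_\pm+4\eta^2\int_0^L\Bigl(\int_z^Lw_\pm\Bigr)^2dz .
\]
Realize all the models \eqref{eq:alt} with the same $(Y,B)$, and write $S_\rho$ for the resulting $S$.

\begin{lemma}[Moments of the block statistic]\label{lem:block}
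Let Assumption~\ref{ass:vol} hold. The constants below may depend on $L$ and $c_\pm$, but not on $\rho$, $\Delta$ or $R$.
\begin{enumerate}
\item[(i)] Under $\Prob_\rho$, $\|S_\rho\|_4+\|\sup_t|S_t^Z|\|_4\le C$. Also $\|S_\rho-S_0\|_4\le C|\rho|$.
\item[(ii)] $\bigl\|\E[\chi_R(S_\rho)\mid Y_0]-2\rho L^2(f^3\eta)(Y_0)\bigr\|_1\le|\rho|\{C/R+o(1)\}$ as $\Delta\to0$, uniformly in $\rho$ and $R$.
\item[(iii)] Under $\Prob_0$, the following limits hold in $L^1$ as $\Delta\to0$:
\[
\E[S^2\mid Y_0]\to L^2\{f^6(V_-+V_+)\}(Y_0),\quad
\E[(S-S^Z)^2\mid Y_0]\to L^2\{f^6(V_-+V_+^\circ)\}(Y_0).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The drift and diffusion coefficients of $v$ have all moments. The block has duration $O(\sqrt\Delta)$, and $w_i^\pm=O(\sqrt\Delta)$. Both $r_i$ and $d_i=r_i^2-s_i^2$ are martingale differences. Put $\bar r_i=\sum_{j:\,1\le i-j\le k}w^+_{i-j}r_j$. By Burkholder's inequality, in every $L^p$ and uniformly over the block,
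\[
r_i=O(\Delta^{1/2}),\quad d_i=O(\Delta),\quad \bar r_i=O(\Delta^{3/4}),\quad |v_t-v_0|+|\hat v_j^\pm-v_0|=O(\Delta^{1/4}).
\]
Now decompose
\begin{equation}\label{eq:Sdec}
S=\Delta^{-1/2}\sum_jr_j(v_0-\hat v_j^-)+\Delta^{-3/2}\sum_i\bar r_id_i+\Delta^{-3/2}\sum_i\bar r_i\int_{t_{i-1}}^{t_i}(v_t-v_0)\,dt .
\end{equation}
Each sum has $O(\Delta^{-1/2})$ terms. The first two are martingales with increments $O(\Delta^{1/4})$, and the terms of the third are $O(\Delta^{1/2})$. This bounds $S_\rho$. The integrand of $S^Z$ against $M$ is $O(\Delta^{-1/4})$ in every $L^p$, so BDG bounds $S^Z$.

By \eqref{eq:mse}, $S_\rho$ is a homogeneous cubic polynomial in $(\rho,\bar\rho)$ with random coefficients. The bound at four fixed values of $\rho$ bounds the four coefficients in $L^4$. This gives $\|S_\rho-S_0\|_4\le C|\rho|$.

(ii) Only the third sum in \eqref{eq:Sdec} contributes to $\E[S_\rho\mid Y_0]$. Conditioning on $Y$ replaces each $r_j$ in that sum by $\rho m_j$. The drift of $v$ then contributes $O(|\rho|\Delta^{1/4})$ in $L^1$. For $t\ge t_j$,
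\[
\E[m_jM_t\mid Y_0]=\E\Bigl[\int_{t_{j-1}}^{t_j}2(f^3\eta)(Y_u)\,du\Bigm|Y_0\Bigr].
\]
The weights sum to one and $Lk\sqrt\Delta\to L^2$, so the claim holds without truncation. The map $x\mapsto x-\chi_R(x)$ is odd, $1$-Lipschitz and zero on $[-R,R]$. Since $S_0$ is symmetric given $Y_0$, truncation changes the conditional mean in $L^1$ by at most
\[
\E\bigl[|S_\rho-S_0|\,\one\{|S_\rho|\vee|S_0|>R\}\bigr]\le C|\rho|/R .
\]

(iii) Under $\Prob_0$, the signs of the returns are independent and fair given $Y$ and the absolute returns. Hence cross terms in $j$ vanish. Given $Y$, the return $r_j$ is independent of $\hat v_j^\pm$. We may therefore replace $r_j^2$ by $s_j^2$, and then by $v_0\Delta$, to get
\[
\E[S^2\mid Y_0]=v_0\sum_j\E[(\hat v_j^+-\hat v_j^-)^2\mid Y_0]+o_{L^1}(1).
\]
Up to an error $O(\sqrt\Delta)$ in every $L^p$,
\[
\hat v_j^\pm-v_{t_j}=\Delta^{-1}\sum_iw_i^\pm d_{j\pm i}+\sum_iw_i^\pm(M_{t_{j\pm i}}-M_{t_j}).
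\]
Given $Y$, the $d_i$ are independent and centered with variances $2s_i^4$. The four sums on the right, two for each sign, are thus orthogonal given $Y_0$. Their conditional variances, divided by $\sqrt\Delta$, tend to $f^4V_\pm^\circ$ and $f^4(V_\pm-V_\pm^\circ)$ at $Y_0$, in every $L^p$ and uniformly in $j$. This gives the first limit. Subtracting $S^Z$ removes exactly the forward sum of increments of $M$, which gives the second.
\end{proof}

\subsection{Proofs for the mean-square bound}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
The upper bound on $\lrp$ follows from Theorem~\ref{thm:twin} and Lemma~\ref{lem:score}(ii). For the lower bounds, take a sequence of imitating null models $\Prob$ with $\sup_t\E\theta_t^2=\lambda^2$. We may assume that $\lambda^2\le C\rho^2\Delta^{-1/2}$.

\emph{Step 1: adapting to the volatility level.} Let $a$ and $c>0$ be step functions on $J$ with finitely many steps. Estimate $\sigma$ from the realized variance of the first $\lceil\Delta^{-1/4}\rceil$ returns. Let $\hat a$ and $\hat c$ be the values of $a$ and $c$ at $f^{-1}$ of this estimate, with $(\hat a,\hat c)=(0,1)$ if the inverse is undefined. Under $\Prob_\rho$ and under $\Prob_0$, with probability tending to one, these equal the values of $a$ and $c$ at the state of $Y$ when the pilot period ends.

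Compute $S$ on the block that follows, with $c_-=\hat c$. Take $c_+=\hat c$ for general null models, and $c_+=0$ for risk-premium models. The pilot period and the block together have duration $\ell\sim L(L+2)\sqrt\Delta$. Since $(\hat a,\hat c)$ takes finitely many values, Lemma~\ref{lem:block} applies by the Markov property.

\emph{Step 2: an entropy inequality.} For general null models put $\Psi=\hat a\chi_R(S)$. For risk-premium models put $\Psi=\hat a\{\chi_R(S)-S^{Z,R}\}$, where $S^{Z,R}$ is the terminal value of $S^Z_t$ stopped on reaching $\pm R$. In both cases $\Psi$ is bounded, and it has mean zero when evaluated at the driftless returns $r^0$.

Apply Lemma~\ref{lem:ent} on $[0,\ell]$, with the volatility path as the random element. The variational inequality $\E_\Prob\psi\le\KL(\Prob\|\Q)+\log\E_\Q e^\psi$, with $\psi=\log(1+\rho\Psi)$, gives
\begin{equation}\label{eq:dv}
\lambda^2\ell\ge2\rho\,\E_\Prob\Psi-\rho^2\,\E_\Prob\Psi^2-O(|\rho|^3).
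\end{equation}

The returns have the same law under $\Prob$ and $\Prob_\rho$, and the stopped martingale has mean zero in a risk-premium model. So in both cases $\E_\Prob\Psi=\E_{\Prob_\rho}[\hat a\chi_R(S)]$, which is given by Lemma~\ref{lem:block}(ii).

For general null models, $\E_\Prob\Psi^2\le\E_{\Prob_\rho}[\hat a^2S^2]$, which is given by Lemma~\ref{lem:block}(i) and (iii). For risk-premium models, $(Y,r^0)$ has the law $\Prob_0$. Lemma~\ref{lem:ent} and Pinsker's inequality then give $\E_\Prob\Psi^2=\E_{\Prob_0}\Psi^2+O(|\rho|)$. By the fourth-moment bounds, removing the truncation and the stopping changes $\E_{\Prob_0}\Psi^2$ by $O(1/R)$.

\emph{Step 3: optimization.} In \eqref{eq:dv}, let $\rho,\Delta\to0$ and then $R\to\infty$. We obtain
\[
\liminf\frac{\sqrt\Delta\,\lambda^2}{\rho^2}\ge\frac L{L+2}\,\E\bigl[(4af^3\eta-a^2f^6V)(Y_0)\bigr],
\]
where $V=V_-+V_+$ for general null models and $V=V_-+2/L$ for risk-premium models. As $L\to\infty$, $V\to\iota\,(c+2\eta^2/c)$, with $\iota=2$ and $\iota=1$ respectively. The limit passes under the expectation because $f^6$ and $f^6\eta^2$ are integrable.

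Finally, let $c$ and $a$ approximate $\sqrt2\eta$ and $(\sqrt2\,\iota f^3)^{-1}$ uniformly on a compact subinterval of $J$, with $a=0$ outside it. On that subinterval the integrand tends to $\sqrt2\eta/\iota$. Letting the subinterval increase to $J$ gives the lower bound $\sqrt2\,\E\eta(Y_0)/\iota$, which proves both claims.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:floor}]
Part (i) holds because, for small $c$, the model of Theorem~\ref{thm:twin} lies in $\Nul_2(\lambda)$.

For part (ii), take $L=1$ and $c_\pm=0$. Cut the sample into $N=\lfloor KT/\ell\rfloor$ blocks of duration $\ell=3k\Delta\le6\sqrt\Delta$, and accept if $N=0$. Let $\phi_i$ be the value of $\chi_R(S)/R$ on block $i$, and let $\bar\phi$ be the average. By Lemma~\ref{lem:block}(ii), we can fix $R$, $\Delta_0$ and $c_1>0$ so that $|\E_{\Prob_\rho}\phi_i|\ge c_1|\rho|$ for all $\rho$ and all $\Delta\le\Delta_0$. Reject when
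\[
|\bar\phi|>(\lambda\sqrt\ell+N^{-1/2})/\alpha .
\]

Under a model in $\Nul_2(\lambda)$, let $\phi_i'$ be the conditional mean of $\phi_i$ given the earlier blocks. Lemma~\ref{lem:ent}, the oddness of $\phi_i$ and Pinsker's inequality give
\[
\E|\phi_i'|=\E[\phi_i\sgn\phi_i']\le\lambda\sqrt\ell .
\]
The $\phi_i-\phi_i'$ are martingale differences with variance at most one. Hence $\E|\bar\phi|\le\lambda\sqrt\ell+N^{-1/2}$, and Markov's inequality gives the level.

Under $\Prob_\rho$, the conditional mean of $\phi_i$ given the whole past is a function of $Y$ at the start of the block. Its $L^2$ norm is $O(|\rho|)$ by Lemma~\ref{lem:block}(i). The spectral gap gives $\operatorname{Var}\bar\phi=O(1/N+\rho^2/K)$, which is $o(\rho^2)$. For large $C$ the critical value is at most $c_1|\rho|/2+o(|\rho|)$. Chebyshev's inequality completes the proof.
\end{proof}

\subsection{Proofs for the pathwise bound}

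\begin{proof}[Proof of Theorem~\ref{thm:log}(i)]
Let $\Prob$ be the model of Theorem~\ref{thm:twin}. Put $\theta'=\chi_\lambda(\theta)$ and $q=\log K$. Eventually $2\le q\le\min(\Delta^{-1/2},\rho^{-2})$. Since $(\theta-\theta')^2\le\lambda^2|\theta/\lambda|^q$, Lemma~\ref{lem:score}(iii) gives
\[
\varepsilon:=\E\int_0^{KT}(\theta-\theta')^2dt\le KT\lambda^2(Cc_*)^q\le T\lambda^2/K,
\]
provided that $Cc_*\le e^{-2}$.

Let $\tau$ be the minimum of $KT$ and the first time at which $\int(\theta-\theta')^2dt$ reaches one. Let $\Q$ have as its density the stochastic exponential of $-\int(\theta-\theta')\,dW$ at time $\tau$. Put $W'_t=W_t+\int_0^{t\wedge\tau}(\theta-\theta')\,du$. Under $\Q$, the pair $(W',Z)$ is a planar Brownian motion. Therefore $dX'=\sigma(\theta'dt+dW')$ defines a risk-premium model in $\Nul_\infty(\lambda)$.

We have $X'=X$ up to time $\tau$, and $\Prob(\tau<KT)\le\varepsilon$. Also $\KL(\Prob\|\Q)\le\varepsilon/2$. By Pinsker's inequality, the returns of $X'$ under $\Q$ are within total variation distance $\varepsilon+\sqrt\varepsilon/2$ of those of the leverage model on $[0,KT]$. This distance is $O(K^{-1/2})$.
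\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}(ii)]
The test of Corollary~\ref{cor:floor}, at level $\alpha/2$, covers $|\rho|\ge C'\Delta^{1/4}$ for a fixed $C'$. It remains to give a test of level $\alpha/2$ for $C_*\rho^*\le|\rho|\le C'\Delta^{1/4}$. We then reject when either test does. All inequalities below hold from some point of the sequence on, uniformly over this range and over $\Nul_\infty(\lambda)$.

\emph{Step 1: the test.} Put $k=\lceil\Delta^{-1/2}\rceil$ and $\ell=3k\Delta$. Cut the sample into $N=\lfloor KT/\ell\rfloor$ blocks, each made of three consecutive groups $\mathcal J_1,\mathcal J_2,\mathcal J_3$ of $k$ returns. Let $A\ge1$ be a constant, to be chosen in Step 4, and set
\[
x^2=\frac{\log K}{4A+8},\qquad u=\frac x{\sqrt k},\qquad \epsilon=\lambda\sqrt\ell .
\]
Then $x\to\infty$, $u\to0$ and $x\epsilon\to0$. On each block define
\[
\Pi^\pm=\prod_{j\in\mathcal J_2}(1\pm u\sgn r_j),\qquad
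H=\frac{\prod_{j\in\mathcal J_3}|r_j|^u}{\prod_{j\in\mathcal J_1}|r_j|^u},\qquad
G=\min(1,e^{-Ax^2}H),
\]
\[
\psi^\pm=\pm(\Pi^+-\Pi^-)G-C_1x\epsilon\,(G+e^{-Ax^2}).
\]
The constant $C_1$ is fixed in Step 2. Reject if the sum over blocks of $\psi^+$, or that of $\psi^-$, exceeds $2e^{2x^2}\sqrt{N/\alpha}$.

\emph{Step 2: the level.} Take a model in $\Nul_\infty(\lambda)$, and condition on $\G$ and the past at the start of a block. Let $\Q$ remove the drift on the block, as in Lemma~\ref{lem:ent}. Let $\mathcal D_t$ be the density process of $\Prob$ with respect to $\Q$, with terminal value $\mathcal D$. All norms in this step are conditional $\Q$-norms. Put $q=x^2$, with conjugate exponent $q'$. Since $|\theta|\le\lambda$, we have $\|\mathcal D_t\|_q\le e^{q\epsilon^2/2}\le2$. Moreover, $\mathcal D-1$ is the integral of $\mathcal D_t\theta_t$ against a $\Q$-Brownian motion. BDG therefore gives $\|\mathcal D-1\|_q\le4x\epsilon$.

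Under $\Q$, the signs in $\mathcal J_2$ are independent, fair, and independent of $G$. Hence
\[
\E_\Q\Pi^\pm=1,\qquad \E_\Q(\Pi^\pm)^2\le e^{x^2},\qquad \E_\Q(\Pi^\pm)^4\le e^{7x^2}.
\]
Interpolation between $L^1$ and $L^2$ gives $\|\Pi^\pm\|_{q'}\le e$. Put $p=\E_\Q G$ and $\bar p=p+e^{-Ax^2}$. Since $0\le G\le1$, we have $\|G\|_{q'}\le\bar p^{\,1-1/q}\le e^A\bar p$. Also $\E_\Q[(\Pi^+-\Pi^-)G]=0$. H\"older's inequality now yields
\[
|\E_\Prob[(\Pi^+-\Pi^-)G]|\le8e^{A+1}x\epsilon\bar p,\qquad |\E_\Prob G-p|\le4e^Ax\epsilon\bar p\le\bar p/2 .
\]
With $C_1=16e^{A+1}$, the conditional means of $\psi^+$ and $\psi^-$ are therefore nonpositive.

By Cauchy--Schwarz, $\E_\Prob(\Pi^\pm)^2\le2e^{7x^2/2}$, and so $\E_\Prob(\psi^\pm)^2\le e^{4x^2}$. Chebyshev's inequality for the centered martingale bounds each of the two rejection probabilities by $\alpha/4$.

\emph{Step 3: expansions under $\Prob_\rho$.} Start a block at time zero, with $Y_0=y$ and $Z_0=0$. Put $R=\Delta^{-1/20}$, so that $x^2\le\log K\le R$. Let $\mathcal A$ be the event on which
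\[
|y|\le R,\qquad \sup_{t\le\ell}|Z_t|\le R\sqrt\ell,\qquad \max_{j\le3k}\,\sup_{t_{j-1}\le t\le t_j}|Z_t-Z_{t_{j-1}}|\le R\sqrt\Delta .
\]
Its complement has probability at most $e^{-cR^2}$ for some $c>0$, both unconditionally and given any $y$ with $|y|\le R$. Since $\log N=O(R)$, the event $\mathcal A$ occurs in every block with probability tending to one. It is therefore enough to study $\psi\one_{\mathcal A}$, where $\psi=\psi^{\sgn\rho}$.

Let $\zeta_j=(Z_{t_j}-Z_{t_{j-1}})/\sqrt\Delta$. On $\mathcal A$ we have $\sup|Y|=O(R)$ over the block. Taylor's formula and \eqref{eq:path} then give
\begin{equation}\label{eq:taylor}
\frac{m_j}{s_j}=\zeta_j+O(R^2\sqrt\Delta),\qquad
\log\frac{s_j}{f(y)\sqrt\Delta}=\eta(y)Z_{t_{j-1}}+O(R^2\sqrt\Delta).
\end{equation}
The error bounds in this step are deterministic and uniform on $\mathcal A$. Define
\[
\zeta=\frac1{\sqrt k}\sum_{j\in\mathcal J_2}\zeta_j,\qquad \Xi=\frac1{\sqrt k}\sum_{j=1}^k(Z_{t_{j+2k-1}}-Z_{t_{j-1}}).
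\]
This pair is centered Gaussian and independent of $y$. It satisfies $\operatorname{Var}\zeta=1$, $\operatorname{Var}\Xi\le3$ and $\operatorname{Cov}(\zeta,\Xi)=k\sqrt\Delta\to1$. On $\mathcal A$ we have $\zeta=O(R)$.

Given $Y$, the returns are independent. Put $\rho'=2\Phi'(0)\rho/\bar\rho$, where $\Phi$ is the standard normal distribution function. Since $\rho^2=O(\sqrt\Delta)$,
\[
p_j:=\E[\sgn r_j\mid Y]=2\Phi\Bigl(\frac{\rho m_j}{\bar\rho s_j}\Bigr)-1=\rho'\{\zeta_j+O(R^3\sqrt\Delta)\}.
\]
We have $R^3\Delta^{1/4}\to0$. Hence the sums of $up_j$ and of $\operatorname{artanh}(up_j)$ over $\mathcal J_2$ both equal $\rho'x\{\zeta+o(1)\}$. Also $\sum_{\mathcal J_2}u^2p_j^2=O(x^2\rho^2R^2)$, and $x^2\rho^2R^3\to0$. Therefore
\begin{equation}\label{eq:Pi}
\begin{split}
\E[\Pi^+-\Pi^-\mid Y]&=2\sinh\Bigl(\sum_{\mathcal J_2}\operatorname{artanh}(up_j)\Bigr)\prod_{\mathcal J_2}(1-u^2p_j^2)^{1/2}\\
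&=2\rho'x\{\zeta+o(1)\}.
\end{split}
\end{equation}
Similarly, $\E[(\Pi^\pm)^2\mid Y]=\prod_{\mathcal J_2}(1+u^2\pm2up_j)\le2e^{x^2}$. It follows that $\E[\psi^2\one_{\mathcal A}]\le e^{4x^2}$.

For a standard normal variable $e_1$, and for $|z|\le1/2$ and $|a|\le1$,
\[
\E|e_1+a|^z-\E|e_1|^z=\E\bigl[(|e_1|^z-1)\{e^{-a^2/2}\cosh(ae_1)-1\}\bigr]=O(|z|a^2).
\]
Apply this to each factor of $H$ and $H^2$, with $a=\rho m_j/(\bar\rho s_j)$, and use \eqref{eq:taylor}. The accumulated relative error is $O(kuR^2\sqrt\Delta)=o(1)$. Thus, for $l=1,2$,
\begin{equation}\label{eq:H}
\E[H^l\mid Y]=\mathsf m_l\,e^{lx\eta(y)\Xi}\{1+o(1)\},\qquad
\mathsf m_l=\bigl(\E|e_1|^{lu}\,\E|e_1|^{-lu}\bigr)^k\in[1,e^{Cx^2}].
\end{equation}

\emph{Step 4: the conditional mean.} Let $|y|\le R$, and put $\mathsf m(y)=\mathsf m_1\E e^{x\eta(y)\Xi}$. This number is at least one, and it is an increasing function of $\eta(y)$. Under the exponential tilt by $x\eta(y)\Xi$, the variable $\zeta$ is normal with variance one and mean $x\eta(y)k\sqrt\Delta$. Removing $\one_{\mathcal A}$ from the Gaussian expectations below costs at most $e^{Cx^2-cR^2/2}=o(1)$, by Cauchy--Schwarz. Since $\Pi^\pm$ and $H$ are independent given $Y$, equations \eqref{eq:Pi} and \eqref{eq:H} yield
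\[
\E_y[(\Pi^+-\Pi^-)H\one_{\mathcal A}]=2\rho'x^2\,\mathsf m(y)\{\eta(y)+o(1)\},\qquad \E_y[H\one_{\mathcal A}]\le2\,\mathsf m(y).
\]

Next, $0\le H-e^{Ax^2}G\le e^{-Ax^2}H^2$. By conditional independence, replacing $H$ with $e^{Ax^2}G$ changes the first expectation by at most
\[
C|\rho|x\,e^{-Ax^2}\mathsf m_2\,\E\bigl[(1+|\zeta|)e^{2x\eta(y)\Xi}\bigr]\le C|\rho|x^2e^{(C_2-A)x^2},
\]
where $C_2>0$ depends only on $\sup\eta$. Choose $A=C_2+1$. Since $2|\rho'|\ge|\rho|$, we obtain
\[
\E_y[\psi\one_{\mathcal A}]\ge e^{-Ax^2}\mathsf m(y)\bigl[|\rho|x^2\{\eta(y)-o(1)\}-3C_1x\epsilon\bigr].
\]
Let $\eta_0>0$ be a median of $\eta(Y_0)$. Choose $C_*$ so that $|\rho|\ge C_*\rho^*$ implies $\eta_0|\rho|x\ge24C_1\epsilon$. Then
\begin{equation}\label{eq:mean}
\E_y[\psi\one_{\mathcal A}]\ge e^{-Ax^2}|\rho|x^2\,\mathsf m(y)\{\eta(y)-\eta_0/4\}.
\end{equation}

\emph{Step 5: summing over blocks.} Let $\mathsf m_0=\mathsf m_1\E e^{x\eta_0\Xi}\ge1$. The product $\mathsf m(y)\{\eta(y)-\eta_0/4\}$ is at least $3\mathsf m_0\eta_0/4$ if $\eta(y)\ge\eta_0$, and at least $-\mathsf m_0\eta_0/4$ otherwise. By the spectral gap, the fraction of blocks that start with $\eta(y)\ge\eta_0$ is at least $1/2-o_p(1)$. With probability tending to one, the conditional means \eqref{eq:mean} therefore add up to at least
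\[
\tfrac15N\eta_0|\rho|x^2e^{-Ax^2}\ge N\epsilon\,e^{-Ax^2}.
\]
The centered sum is $O_p(e^{2x^2}\sqrt N)$, which is also the order of the critical value. The ratio of the two orders is
\[
\epsilon\sqrt N\,e^{-(A+2)x^2}\sim\lambda\sqrt T\,K^{1/4}\longrightarrow\infty .
\]
Hence the power tends to one.
\end{proof}

\end{document}
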